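# Constrained Actor-Critic Fails with a Slow Lagrange Multiplier and Converges with a Fast One

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained actor-critic (C-AC) and constrained natural actor-critic (C-NAC) are usually analysed with the Lagrange multiplier on the slowest timescale. We prove that this ordering does not solve the constrained problem. For a range of step-sizes that includes the classical ones, and on almost every tabular average-cost problem with one binding constraint and noisy costs, the multiplier converges but the policy almost surely does not. A positive fraction of all iterates violates the constraint by a fixed margin. For C-NAC this holds with any number of binding constraints. We then prove that both algorithms converge in the last iterate to a globally optimal feasible policy when the multiplier is faster than the actor. They use one Markovian trajectory and need no regularization, optimism or inner loop. The sample complexity is $\mathcal O(\epsilon^{-3-\delta})$ for tabular policies, for any $\delta>0$, and is polynomial under function approximation with gradient domination.

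## 1 Introduction

A constrained Markov decision process (C-MDP) asks for a policy that minimizes one long-run cost while keeping others below given thresholds. The standard model-free method, due to Borkar (2005), runs a fast critic, a slower actor and a still slower Lagrange multiplier. Panda and Bhatnagar (2024) gave its first finite-time analysis with function approximation in the average-cost setting. They showed that the policy gradient of the Lagrangian becomes small. For feasibility and local optimality of the limit they rely on earlier asymptotic theory, and they leave the optimality gap open.

We ask whether the policy that the algorithm produces becomes feasible and optimal. The answer depends on the order of the timescales, and the standard order is the wrong one. Let the step-sizes of the critic, actor and multiplier decay as $n^{-\omega}$, $n^{-\sigma}$ and $n^{-\beta}$. Our contributions are as follows.

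*(a) A slow multiplier fails generically.* Take, for instance, $1/2<\omega<\sigma<\beta=1$. On almost every problem with a single binding constraint and noisy costs, the positive parts of the violations of the first $t$ policies sum to $\Omega(t)$ almost surely. The usual diagnostics miss this: the multiplier converges, the Lagrangian is minimized, and the running averages of the costs are optimal (Theorem 1).

*(b) A fast multiplier succeeds.* If $\beta<\sigma$, the optimality gap and the violation of the last iterate decay polynomially with high probability (Theorems 2 and 3).

*(c) The ordering is necessary and sufficient.* With separated timescales, a critic faster than the actor and square-summable actor steps, C-AC solves every tabular problem if and only if $\beta<\sigma$ (Corollary 1). In particular it fails for the exponents $(0.4,0.6,1)$ that optimize the bound of Panda and Bhatnagar.

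**Table 1: Guarantees for the policy iterates.** Settings and constants differ between rows.

| Reference | Method | Conclusion |
|---|---|---|
| Bhatnagar and Lakshmanan (2012); Tessler et al. (2019) | slow multiplier | almost sure convergence asserted |
| Panda and Bhatnagar (2024) | slow multiplier | small Lagrangian gradient |
| Montenegro et al. (2024) | regularized, unbiased gradients | last iterate, $\tilde{\mathcal O}(\epsilon^{-6})$ to $\tilde{\mathcal O}(\epsilon^{-4})$ |
| Mondal and Aggarwal (2024) | regularized, inner loops | last iterate, $\tilde{\mathcal O}(\epsilon^{-4})$ |
| Theorem 1 | slow multiplier | linear violation almost surely |
| Theorems 2 and 3 | fast multiplier, one trajectory | last iterate, $\tilde{\mathcal O}(\epsilon^{-7})$; tabular $\mathcal O(\epsilon^{-3-\delta})$ |

**Notation:** $|\cdot|$ is the Euclidean norm, $x^+=\max(x,0)$ and $\Delta X_n=X_{n+1}-X_n$. The diameter of $\{X_n:n\in I\}$ is $\operatorname{osc}_IX$. The letters $C,\kappa$ denote non-random positive constants that may change between occurrences. Both $X_n\lesssim Y_n$ and $X_n=\tilde{\mathcal O}(Y_n)$ mean $|X_n|\le C(\log n)^CY_n$ for large $n$.

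## 2 Related Work

Slow multipliers are used by Borkar (2005), Bhatnagar and Lakshmanan (2012) and Tessler et al. (2019). The last two assert almost sure convergence to a locally optimal or feasible solution. Theorem 1 shows that no such statement holds in general for the recursions considered here. The two-timescale theorem of Borkar (1997) needs a fast equilibrium that is a Lipschitz function of the slow variable. In a C-MDP the minimizer of the Lagrangian jumps at the optimal multiplier.

Calvo-Fullana et al. (2024) show that Lagrangian minimizers need not be feasible. Oscillation appears in their simulations and in the experiments and examples of Stooke et al. (2020) and Moskovitz et al. (2023). The energy we use is related to the invariants of learning in zero-sum games (Mertikopoulos et al., 2018). We know of no earlier proof of generic, almost sure failure for the stochastic multi-timescale algorithm.

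Existing last-iterate guarantees change the algorithm through regularization or optimism (Ding et al., 2023; Montenegro et al., 2024; Mondal and Aggarwal, 2024; Lu et al., 2026). The idea of a fast multiplier is not new. Montenegro et al. use one together with regularization. Baelde (2026) reports that reference implementations already use much larger steps for the multiplier, and recalls Borkar's remark that the two timescales could be interchanged. Our results show that the two orders behave in opposite ways.

Our convergence proof builds on the Moreau envelope method of Davis and Drusvyatskiy (2019) and Lin et al. (2020). Markov noise is handled by the Poisson equation (Benveniste et al., 1990). Fast iterates are removed by a change of variables in the spirit of Konda and Tsitsiklis (2004).

## 3 Preliminaries

### 3.1 Constrained Markov Decision Processes

The state and action sets are finite. In state $s_n$ the agent takes action $A_n$ and observes a cost $q_n\in[0,U_c]$, constraint costs $h_n\in[0,U_c]^N$ and the next state $s_{n+1}$. Given the past, their joint law depends only on $(s_n,A_n)$.

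Policies $\pi_\theta$ are indexed by a compact convex set $\Theta\subset\mathbb R^d$. Let $\mu_\theta$ be the stationary state distribution and $\rho_\theta(s,A)=\mu_\theta(s)\pi_\theta(A|s)$. The critic uses state features $f_s$.

The **tabular class** has $\pi_\theta(A|s)\propto e^{\theta_{sA}}$, where $\theta_{sA^0}=0$ for a reference action $A^0$ and the other coordinates range over $\Theta=[-B,B]^d$. Its features are the indicators of all states but one. The bound $B>0$ is arbitrary.

### 3.2 The Objective and Lagrange Relaxation

Let $J(\theta)$ and $G(\theta)$ be the stationary means of $q_n$ and $h_n$, and put $g=G-\alpha$ for thresholds $\alpha\in\mathbb R^N$. Define
$$J^*=\min\{J(\theta):\theta\in\Theta,\ g(\theta)\le0\},\qquad \operatorname{Err}(\theta)=\max\{J(\theta)-J^*,g_1(\theta),\dots,g_N(\theta),0\}.$$
The Lagrangian is $L(\theta,\gamma)=J(\theta)+\gamma^\top g(\theta)$, and $\nabla L$ is its gradient in $\theta$. Put $\mathcal D(\gamma)=\min_\theta L(\theta,\gamma)$ and $D^*=\max_{\gamma\ge0}\mathcal D(\gamma)$. With $\Lambda=[0,M]^N$, the exact penalty function is
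$$\Phi(\theta)=\max_{\gamma\in\Lambda}L(\theta,\gamma)=J(\theta)+M\sum_kg_k(\theta)^+.$$

### 3.3 The C-AC and C-NAC Algorithms

The step-sizes are $a_n=c_a(1+n)^{-\omega}$, $b_n=c_b(1+n)^{-\sigma}$ and $c_n=c_c(1+n)^{-\beta}$. Throughout, $0<\omega<\sigma<1$, $0<\beta\le1$ and $c_a\le1$. At time $n$, draw $A_n\sim\pi_{\theta_n}(\cdot|s_n)$, set $\Psi_n=\nabla\log\pi_{\theta_n}(A_n|s_n)$, and update:
$$\begin{aligned}
\hat q_n&=q_n+\gamma_n^\top(h_n-\alpha),&\delta_n&=\hat q_n-L_n+v_n^\top(f_{s_{n+1}}-f_{s_n}),\\
L_{n+1}&=L_n+a_n(\hat q_n-L_n),&v_{n+1}&=\Gamma(v_n+a_n\delta_nf_{s_n}),\\
U_{n+1}&=U_n+a_n(h_n-U_n),&\gamma_{n+1}&=\Pi_\Lambda(\gamma_n+c_n(U_n-\alpha)),
\end{aligned}$$
$$\theta_{n+1}=\arg\min_{\theta\in\Theta}\Big\{b_n\delta_n\Psi_n^\top\theta+\tfrac12(\theta-\theta_n)^\top\hat F_n(\theta-\theta_n)\Big\}.$$
Here $\Gamma$ and $\Pi_\Lambda$ are Euclidean projections.

- **C-AC** uses $\hat F_n=I$. We then write $F(\theta)=I$.
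- **C-NAC** estimates the Fisher matrix $F(\theta)=\mathbb E_\theta[\Psi\Psi^\top]$ by $F_{n+1}=F_n+a_n(\Psi_n\Psi_n^\top-F_n)$. It uses $\hat F_n=F_n$ if $F_n\succeq\mu_0I$, and $\hat F_n=I$ otherwise.

These are the recursions of Panda and Bhatnagar, with the actor step written as a descent and projected on a compact set, as in Tessler et al. The safeguard on $F_n$ replaces their uniform invertibility assumption and is eventually inactive.

## 4 Convergence and Non-Convergence Results

### 4.1 Assumptions and Basic Results

**Assumption 1.** Each $\pi_\theta(A|s)$ is positive and smooth near $\Theta$, and the state chain is irreducible under each $\pi_\theta$. For C-NAC, $F(\theta)\succeq2\mu_0I\succ0$ on $\Theta$.

**Assumption 2.** We have $|f_s|\le1$, and $\mathbf A_\theta=\mathbb E_\theta[f_s(f_{s'}-f_s)^\top]$ satisfies $x^\top\mathbf A_\theta x\le-\lambda_e|x|^2$ with $\lambda_e>0$. The map $\Gamma$ projects on a centred ball of radius at least $5U_r/\lambda_e$, where $U_r$ bounds $|\hat q_n|$ and $|L_0|$.

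Let $v^*(\theta,\gamma)$ be the TD fixed point. Let $\epsilon_{\rm app}$ bound, uniformly on $\Theta\times\Lambda$, the $L^2(\mu_\theta)$ distance between $f^\top v^*$ and the differential value function, modulo constants.

**Assumption 3.** Some $\theta^\circ\in\Theta$ has $g_k(\theta^\circ)\le-\xi_0<0$ for all $k$, and $M\ge1+U_c/\xi_0$.

Assumptions 1–3 are in force throughout. The next one is a hypothesis only in Theorem 2.

**Assumption 4 (gradient domination).** On $\Theta\times\Lambda$,
$$L(\theta,\gamma)-\mathcal D(\gamma)\le C\max_{z\in\Theta}\langle\nabla L(\theta,\gamma),\theta-z\rangle+\epsilon_{\rm bias}.$$

**Proposition 1.** Every dual maximizer satisfies $\gamma_k^*\le M-1$, and $\operatorname{Err}\le\Phi-D^*$.

*Proof.* We have $0\le\mathcal D(0)\le\mathcal D(\gamma^*)\le U_c-\xi_0\sum_k\gamma^*_k$. Hence $\Phi-D^*\ge\Phi-L(\cdot,\gamma^*)\ge\sum_kg_k^+$. Weak duality gives $\Phi-D^*\ge J-J^*$. ∎

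**Proposition 2.** In the tabular class, $F(\theta)$ and $-\mathbf A_\theta$ are positive definite, $\epsilon_{\rm app}=0$, and Assumption 4 holds with $\epsilon_{\rm bias}=0$. Also $\min\Phi=D^*=J^*$. From every non-minimizer of $\Phi$ there is a unit-speed curve in $\Theta$ along which $\Phi$ initially decreases at rate at least $\kappa$.

*Proof.* The Fisher matrix is block diagonal with nonsingular covariance blocks. Further, $x^\top\mathbf A_\theta x=-\frac12\mathbb E_\theta(x^\top f_{s'}-x^\top f_s)^2<0$ for $x\ne0$, by irreducibility. The features span all functions modulo constants.

Let $\operatorname{Adv}$ be the advantage function at $(\theta,\gamma)$. Then $\partial_{sA}L=\rho_\theta(s,A)\operatorname{Adv}(s,A)$ and
$$\sum_A\pi_{\theta'}(A|s)\operatorname{Adv}(s,A)=\pi_{\theta'}(A^0|s)\sum_{A\ne A^0}(e^{\theta'_{sA}}-e^{\theta_{sA}})\operatorname{Adv}(s,A).\tag{1}$$
Averaging over $\mu_{\theta'}$ and using the performance difference identity gives
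$$L(\theta',\gamma)-L(\theta,\gamma)=\sum_im_i\,(\theta_i'-\theta_i)\,\partial_iL(\theta,\gamma),\qquad\kappa\le m_i\le C.\tag{2}$$
Since $\Theta$ is a box, Assumption 4 follows.

The map $\theta\mapsto\rho_\theta$ is a diffeomorphism onto the polytope of stationary occupation measures with $e^{-B}\rho(s,A^0)\le\rho(s,A)\le e^B\rho(s,A^0)$. On this polytope $J$ and $g$ are affine, so linear programming duality applies. The function $\Phi$ is convex and polyhedral in $\rho$. By Hoffman's bound, $\Phi-\min\Phi$ is at least $\kappa$ times the distance to the set of minimizers. The segment towards the nearest minimizer gives the curve. ∎

Call a tabular instance **nondegenerate with $N_0$ tight constraints** if it has a primal-dual solution $(\theta^*,\gamma^*)$ with the following properties.

1. Exactly $N_0$ constraints are tight, and their multipliers are positive.
2. Exactly $N_0$ coordinates of $\theta^*$ lie in $(-B,B)$. The Jacobian of the tight constraints in these *free* coordinates is invertible.
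3. $\partial_iL(\theta^*,\gamma^*)\ne0$ for every other coordinate $i$.

**Proposition 3.** Fix the transitions, the constraint costs and $B$. For Lebesgue almost every vector of mean objective costs and every strictly feasible $\alpha$ outside a null set, the instance is nondegenerate, the first null set being allowed to depend on $\alpha$. Then $N_0\ge1$ unless an unconstrained minimizer is feasible.

*Proof.* The polytope above is diffeomorphic to a cube. For almost every $\alpha$, each subvector of $\alpha$ is a regular value of the corresponding part of $G$ on each face. Every vertex of the feasible set then has exactly $d$ active constraints, and they are independent. Almost every linear objective is orthogonal to no edge. All $d$ multipliers at the optimal vertex are then positive, which gives properties 1–3. If $N_0=0$, then $\gamma^*=0$. ∎

### 4.2 Almost Sure Failure with a Slow Multiplier

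**Theorem 1.** Consider a nondegenerate tabular instance with $N_0\ge1$ tight constraints, in which $\operatorname{Var}(q_n\mid s_n,A_n,h_n,s_{n+1})$ is bounded away from zero. Run C-NAC, or run C-AC if $N_0=1$. Let $1/2<\sigma<\beta$, and suppose that either

- **(a)** $\omega>1/2$ and $\sigma+\beta>1+\omega$, or
- **(b)** there is one state and the algorithm is C-AC.

Then there is a non-random $\epsilon_0>0$ such that, almost surely:

1. $\gamma_n\to\gamma^*$ and $L(\theta_n,\gamma_n)-\min_\theta L(\theta,\gamma_n)\to0$.
2. $\limsup_n\operatorname{Err}(\theta_n)\ge\epsilon_0$.
3. If $N_0=N$, then $\frac1t\sum_{n<t}J(\theta_n)\to J^*$ and $\frac1t\sum_{n<t}g(\theta_n)\to0$, but
$$\liminf_{t\to\infty}\frac1t\sum_{n<t}\sum_kg_k(\theta_n)^+\ge\epsilon_0.$$

The initialization is arbitrary. Condition (a) contains every square-summable schedule with $\beta=1$. Since $g$ is bounded, part 3 implies that a positive fraction of the policies is infeasible by a fixed margin.

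### 4.3 Finite-Time Convergence with a Fast Multiplier

Now let $\beta<\sigma$ and put
$$\nu=\min\{\omega/2,\ \sigma-\omega,\ \beta,\ (\sigma-\beta)/2\}.$$

**Theorem 2.** Under Assumption 4, both algorithms satisfy, for every $t\ge2$ and with probability at least $1-t^{-2}$,
$$\operatorname{Err}(\theta_t)\le\epsilon_{\rm bias}+C\epsilon_{\rm app}+\tilde{\mathcal O}(t^{\sigma-1}+t^{-\nu/2}).$$
The constants do not depend on $\epsilon_{\rm app}$ or $\epsilon_{\rm bias}$. The choice $(\omega,\sigma,\beta)=(4/7,6/7,2/7)$ gives the rate $t^{-1/7}$.

**Theorem 3.** On every tabular instance, with any number of constraints, both algorithms satisfy $\operatorname{Err}(\theta_t)=\tilde{\mathcal O}(t^{-\nu})$ with probability at least $1-t^{-2}$. Any $\nu<1/3$ is attained by $(\omega,\sigma,\beta)=(2\nu,3\nu,\nu)$.

The constant in Theorem 3 depends on the instance, including $B$ and its Hoffman constant. In both suggested schedules the multiplier is faster even than the critic.

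**Corollary 1.** Let $\sigma>1/2$ and $\beta\ne\sigma$. Then C-AC has $\operatorname{Err}(\theta_n)\to0$ almost surely on every tabular instance if and only if $\beta<\sigma$. For $\beta>\sigma$, removing the actor projection does not restore convergence.

### 4.4 Proof Sketch

Complete proofs are in the appendix. At $\gamma^*$ the Lagrangian is constant on a face of $\Theta$ through $\theta^*$, so it does not pull the policy towards $\theta^*$. Let $u$ be the coordinate on this face, $p=\sqrt{b_n/c_n}\,(\gamma-\gamma^*)$ and $\tau_n=\sqrt{b_nc_n}$. Without noise or lag, the iterates follow an oscillator:
$$\Delta u\approx-\tau_nQ(u)p,\qquad\Delta p\approx\tau_ng(u)+\frac{\beta-\sigma}{2n}p.$$
There is a potential $W$ for which the terms in $\tau_n$ conserve $W(u)+|p|^2/2$. The last term adds energy when $\beta>\sigma$ and removes it when $\beta<\sigma$.

This effect is only of order $1/n$, so results on avoiding linearly unstable points (Pemantle, 1990) do not apply. The main work is to show that the critic, the Markov noise and the projections cannot cancel it.

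For $\beta<\sigma$, the multiplier has small regret over short windows of the actor. The actor therefore descends a Moreau envelope of $\Phi$.

## 5 Conclusions

The order of the actor and multiplier timescales decides whether constrained actor-critic returns a feasible optimal policy. Several cases remain open. We do not treat $\beta=\sigma$. We do not prove generic failure outside conditions (a) and (b), or for C-AC with several tight constraints. The rates in Theorems 2 and 3 are not claimed to be optimal, and regularized methods have better exponents than Theorem 2.

# Appendix

## A Preliminaries

Let $\mathcal F_n$ be the history up to and including $s_n$, and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. All iterates are bounded, and $|\Delta\theta_n|\le Cb_n$.

### A.1 Markov Noise

Let $\phi_n$ list the indicators of the values of $(s_n,A_n,s_{n+1})$, each multiplied by $1$, $q_n$ and the entries of $h_n$. Every random increment below has the form $X_n=Y_n\phi_n$ with bounded $\mathcal F_n$-measurable coefficients $Y_n$. Its *stationary mean* is $\bar X_n=Y_n\bar\phi(\theta_n)$, where $\bar\phi(\theta)$ is the stationary mean of $\phi_n$ under $\pi_\theta$.

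By irreducibility, the Poisson equation $\hat\phi_\theta(s)=\mathbb E_\theta[\phi-\bar\phi(\theta)+\hat\phi_\theta(s')\mid s]$ has a solution that is smooth in $\theta$. Hence
$$X_n-\bar X_n=\xi_{n+1}+\psi_n-\psi_{n+1}+\mathcal O(b_n|Y_n|+|\Delta Y_n|).\tag{3}$$
Here $\psi_n=Y_n\hat\phi_{\theta_n}(s_n)$, and $\xi_{n+1}=X_n-\bar X_n+Y_n(\hat\phi_{\theta_n}(s_{n+1})-\hat\phi_{\theta_n}(s_n))$ is a martingale difference.

**Lemma 1.** For $1\le k\le m$, with probability at least $1-m^{-10}$,
$$\Big|\sum_{n=m}^{m+k-1}(X_n-\bar X_n)\Big|\le C\big(\sqrt{k\log m}+kb_m\big)\big(\max_n|Y_n|+1/m\big)+C\sum_n|\Delta Y_n|.$$

*Proof.* Sum (3). Apply Azuma's inequality to $\sum\xi_{n+1}\mathbf 1\{|Y_n|\le2^{-j}C\}$ for each of the $\mathcal O(\log m)$ dyadic levels above $1/m$. ∎

We apply Lemma 1 to $\mathcal O(m^2)$ sums starting at each $m$. All the bounds with $m\ge t/4$ therefore hold with probability $1-\mathcal O(t^{-7})$. Almost surely, they hold for all large $m$. Lemmas 2–4 are statements on these events, for large times.

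### A.2 The Fast Iterates

Write $\mathbf v_n=(L_n,v_n)$, $\mathbf v^*(\theta,\gamma)=(L(\theta,\gamma),v^*(\theta,\gamma))$ and $K_n=\lceil\log^2n\rceil\lceil1/a_n\rceil$.

**Lemma 2.** The projection $\Gamma$ is inactive for large $n$. Let $z_n$ be $U_n$, $F_n$ or $\mathbf v_n$, with respective target $z_n^*=G(\theta_n)$, $F(\theta_n)$ or $\mathbf v^*(\theta_n,\gamma_n)$. Then
$$|z_n-z_n^*|\lesssim\sqrt{a_n}+c_n+\operatorname{osc}_{[n-2K_n,n]}z^*.$$

*Proof.* Consider one of $U,F,L,v$. It has the form $z_{j+1}=\Pi(z_j+a_jI_j)$, where $\Pi$ is $\Gamma$ or the identity. Let $z^\circ$ be an $\mathcal F_{n-K_n}$-measurable fixed point of $\Pi$, and put $\varepsilon_j=z_j-z^\circ$. Suppose that on $[n-K_n,n]$, for a possibly random $D\ge0$,
$$\langle\varepsilon_j,\bar I_j\rangle\le-\kappa(|\varepsilon_j|^2-D^2).\tag{4}$$
We claim that $|\varepsilon_n|\le2D+C\eta$, where $\eta=\sqrt{a_n\log n}+c_n$.

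Split the interval into $\lceil\log^2n\rceil$ blocks of $\lceil1/a_n\rceil$ steps. In a block starting at $i$, unroll
$$|\varepsilon_{j+1}|^2-D^2\le(1-2\kappa a_j)(|\varepsilon_j|^2-D^2)+2a_j\langle\varepsilon_j,I_j-\bar I_j\rangle+Ca_j^2.$$
After division by $a_n$, the noise coefficients have size $\mathcal O(|\varepsilon_j|)$ and change by $\mathcal O(a_n+c_n|\varepsilon_j|)$ per step. Let $X$ be the maximum of $|\varepsilon_j|$ on the block. Lemma 1 gives
$$|\varepsilon_j|^2-D^2\le\prod_{l=i}^{j-1}(1-2\kappa a_l)\,(|\varepsilon_i|^2-D^2)+C\eta(X+\eta).$$
Thus $X\le\max(|\varepsilon_i|,D)+C\eta$. If $|\varepsilon_i|\ge2D+C'\eta$ with $C'$ large, the block also contracts $|\varepsilon|$ by a fixed factor. The claim follows.

For $v$, take $z^\circ=0$ and $D=2U_r/\lambda_e$. Then (4) holds with $\kappa=\lambda_e/2$, so $|v_n|\le4U_r/\lambda_e+o(1)$ and $\Gamma$ is inactive.

Next take $z^\circ$ to be the target at time $n-K_n$. For $U,F,L$, inequality (4) holds with $D$ equal to the oscillation of the target. For $v$, take $D$ to be $C$ times the sum of that oscillation and the largest error of $L_j$ on the interval. ∎

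In particular, $|U_n-G(\theta_n)|+|\hat F_n-F(\theta_n)|\lesssim\sqrt{a_n}+c_n+b_n/a_n$.

Put $H_n=(\hat q_n-L_n,\delta_nf_{s_n})$, so that $\Delta\mathbf v_n=a_nH_n$ for large $n$. Its stationary mean is an invertible block triangular matrix, with diagonal blocks $-1$ and $\mathbf A_{\theta_n}$, applied to $\mathbf v_n-\mathbf v^*(\theta_n,\gamma_n)$. By the policy gradient theorem, there is therefore a smooth matrix $P(\theta)$ with
$$\overline{\delta_n\Psi_n}=\nabla L(\theta_n,\gamma_n)+P(\theta_n)\bar H_n+\mathcal O(\epsilon_{\rm app}).\tag{5}$$

### A.3 The Actor over a Window

A *window* is an interval $[m,m')$ with length $\ell=\sum_{n=m}^{m'-1}b_n\le1$. Put $d(\theta,z)=\frac12(\theta-z)^\top F(\theta)(\theta-z)$ and
$$\Sigma=\max_{j\le m'}\Big|\sum_{n=m}^{j-1}b_n\big(\delta_n\Psi_n-\nabla L(\theta_n,\gamma_n)\big)\Big|+\ell\max_n|\hat F_n-F(\theta_n)|.$$

**Lemma 3.** For every $z\in\Theta$, with $r=|z-\theta_m|+\ell$,
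$$d(\theta_{m'},z)-d(\theta_m,z)\le\sum_nb_n\big(L(z,\gamma_n)-L(\theta_n,\gamma_n)\big)+C(\ell r^2+r\Sigma+\ell b_m).$$
Moreover, $\Sigma\le C\ell\epsilon_{\rm app}+\tilde{\mathcal O}(\sqrt{a_m}+c_m+b_m/a_m)$.

*Proof.* Optimality of $\theta_{n+1}$ gives $\langle b_n\delta_n\Psi_n+\hat F_n\Delta\theta_n,z-\theta_{n+1}\rangle\ge0$. In the norm defined by $F=F(\theta_m)$, it follows that
$$\tfrac12|\theta_{n+1}-z|_F^2-\tfrac12|\theta_n-z|_F^2\le b_n\langle\delta_n\Psi_n,z-\theta_{n+1}\rangle+Cb_nr|\hat F_n-F|.$$
Sum over the window. By summation by parts, replacing $\delta_n\Psi_n$ with $\nabla L(\theta_n,\gamma_n)$ costs $Cr\Sigma$. Smoothness gives
$$\langle\nabla L(\theta_n,\gamma_n),z-\theta_{n+1}\rangle\le L(z,\gamma_n)-L(\theta_n,\gamma_n)+C(r^2+b_n).$$
Changing $F$ to $F(\theta_{m'})$ at the endpoint costs $C\ell r^2$. This proves the first claim.

By (5), the stationary mean of $\delta_n\Psi_n-P(\theta_n)H_n$ is $\nabla L+\mathcal O(\epsilon_{\rm app})$. Lemma 1 bounds its weighted fluctuation by $\tilde{\mathcal O}(\sqrt{b_m}+a_m+c_m)$. The remaining sum is $\sum(b_n/a_n)P(\theta_n)\Delta\mathbf v_n$, which is $\mathcal O(b_m/a_m)$ by summation by parts. ∎

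This argument does not require the critic to track a fast multiplier.

Fix a large $t$ and a small $\epsilon\ge(\log t)^C(\sqrt{a_t}+c_t+b_t/a_t)$. With $C$ large, $\Sigma\le\epsilon+C\ell\epsilon_{\rm app}$ for all windows in $[t/2,t]$. For a $C$-Lipschitz function $\varphi$ on $\Theta$, define
$$\varphi^\eta(\theta)=\min_{z\in\Theta}\{\varphi(z)+d(\theta,z)/\eta\}.$$
Let $z$ attain this minimum at $\theta_m$, and put $\varrho=|z-\theta_m|/\eta$. Then $\varrho\le C$ and $0\le\varphi-\varphi^\eta\le C\eta$.

**Lemma 4.** Suppose a window in $[t/2,t]$ satisfies, for all $z'\in\Theta$,
$$\sum_nb_n\big(L(z',\gamma_n)-L(\theta_n,\gamma_n)\big)\le\sum_nb_n\big(\varphi(z')-\varphi(\theta_n)\big)+C\ell\epsilon.\tag{6}$$
There are constants $\eta_0,\kappa_1>0$ with the following property. If $\epsilon\le\eta'\le\eta\le\min(\eta_0,\eta'+\kappa_1\ell)$ and $\sqrt{\eta'\epsilon}\le\ell\le2\sqrt{\eta'\epsilon}$, then
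$$\varphi^{\eta'}(\theta_{m'})\le\varphi^\eta(\theta_m)-\kappa\ell\varrho^2+C\ell(\epsilon/\eta+\epsilon_{\rm app}^2).$$

*Proof.* We have $\eta'\asymp\eta$ and $\ell^2\asymp\eta\epsilon$. Minimality of $z$ gives $\varphi(z)-\varphi(\theta_n)\le-\kappa\eta\varrho^2+C\ell^2/\eta$. Use $z$ as a candidate in $\varphi^{\eta'}(\theta_{m'})$, and note that $1/\eta'-1/\eta\le C\kappa_1\ell/\eta^2$. By Lemma 3, the envelope increases by at most
$$-\kappa\ell\varrho^2+C\ell\epsilon/\eta+C(\eta_0+\kappa_1)\ell(r/\eta)^2+C(r/\eta)(\epsilon+\ell\epsilon_{\rm app}).$$
Here $(r/\eta)^2\le2\varrho^2+C\epsilon/\eta$ and $\epsilon\le C\ell\sqrt{\epsilon/\eta}$. Apply Young's inequality and take $\eta_0,\kappa_1$ small. ∎

### A.4 An Escape Lemma

**Lemma 5.** Let $\sigma>1/2$, let $Z_n\ge0$ be adapted, and let $T$ be a stopping time. Suppose that for $n_0\le n<T$,
$$Z_{n+1}\ge(1+\kappa/n)Z_n+\kappa b_n^2+\mathcal M_{n+1},\qquad\mathbb E_n\mathcal M_{n+1}=0,\qquad|\mathcal M_{n+1}|\le Cb_n\sqrt{Z_n+b_n^2}.\tag{7}$$
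Then $\mathbb P(T=\infty,\ \sup_nZ_n<\infty)=0$.

*Proof.* Let $\Pi_n=\prod_{j=n_0}^{n-1}(1+\kappa/j)$, $Z_n'=Z_n/\Pi_n$ and $d_n=b_n^2/\Pi_{n+1}$. On the event in question, $Z_n'\to0$.

For $\varepsilon>0$ define $1/t_n=\varepsilon+C'\sum_{j\ge n}d_j$. Then $t_{n+1}-t_n=C't_nt_{n+1}d_n$ and $t_nd_n\le1/C'$. Also $t_{n+1}\le Ct_n$, uniformly in $\varepsilon$ and $C'$. For $C'$ large, Hoeffding's lemma gives, on $\{n<T\}$,
$$\begin{aligned}
\mathbb E_ne^{-t_{n+1}Z'_{n+1}}&\le\exp\big(-t_{n+1}(Z_n'+\kappa d_n)+Ct_{n+1}^2d_n(Z_n'+d_n)\big)\\
&\le\exp\big(-t_nZ_n'-\kappa t_{n+1}d_n/2\big).
\end{aligned}$$
Moreover $C't_{n+1}d_n\ge\log(t_{n+1}/t_n)$ and $t_n\to1/\varepsilon$. Iteration and Fatou's lemma bound the probability by $(\varepsilon t_{n_0})^{\kappa/(2C')}$. Since $t_{n_0}$ stays bounded, this tends to zero with $\varepsilon$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

**Step 1: the optimal face and its potential.** Write $\theta-\theta^*=(u,w)$, where $u\in\mathbb R^{N_0}$ collects the free coordinates. Let $\Theta_0$ be the face $\{w=0\}$. Identity (2) at $(\theta^*,\gamma^*)$ and nondegeneracy give
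$$L(\theta,\gamma^*)-J^*\asymp|w|.\tag{8}$$
For $\theta'\in\Theta_0$, the right side of (1) at $(\theta^*,\gamma^*)$ vanishes. So all policies on $\Theta_0$ share one solution of the Poisson equation at $\gamma^*$. That is, $\mathbf v^*(\cdot,\gamma^*)$ is constant on $\Theta_0$.

Let $g(u)\in\mathbb R^{N_0}$ denote the tight constraint functions on $\Theta_0$. They form an invertible affine function of the occupation measure on that face. Hence the Jacobian $\nabla g(u)$ is invertible and $|g(u)|\asymp|u|$. Complementary slackness and (8) show that $\theta^*$ is the only solution. Stationarity in $u$ shows that $\gamma^*$ is the only dual maximizer. On $\Theta_0$ define
$$Q(u)=F_{uu}^{-1}\nabla g(u)^\top,\qquad\mathbf K(u)=\nabla g(u)Q(u)\succ0.$$

We claim that there is a smooth $W$ with
$$W(0)=0,\qquad\nabla^2W(0)\succ0,\qquad\nabla W^\top Q=g^\top.\tag{9}$$
If $N_0=1$, take $W(u)=\int_0^ug/Q$. For C-NAC, write $\pi^*=\pi_{\theta^*}$, let $\pi$ be the policy at $(u,0)$ with stationary distribution $\mu$, and take
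$$W(u)=\sum_s\mu_{\theta^*}(s)\operatorname{KL}\big(\pi^*(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
Its Hessian at $0$ is $F_{uu}$.

To check the last identity in (9), fix a state and let $\mathbf 1_f$ list the indicators of its free actions. The ratio $\pi^*/\pi$ is constant on the other actions, so it equals a constant plus $y^\top\mathbf 1_f$ for some vector $y$. The blocks of $\nabla W$, $F_{uu}$ and $\nabla_ug_k$ at this state are
$$-\mu_{\theta^*}(s)\operatorname{Cov}_\pi(\mathbf 1_f)\,y,\qquad\mu(s)\operatorname{Cov}_\pi(\mathbf 1_f),\qquad\mu(s)\operatorname{Cov}_\pi(\mathbf 1_f,\operatorname{Adv}_k),$$
where $\operatorname{Adv}_k$ is the advantage of $\pi$ for constraint $k$. Therefore
$$(\nabla W^\top Q)_k=-\sum_s\mu_{\theta^*}(s)\operatorname{Cov}_\pi(\pi^*/\pi,\operatorname{Adv}_k)=-\mathbb E_{\rho_{\theta^*}}\operatorname{Adv}_k=g_k(u).$$

**Step 2: convergence to the face.** Apply Lemma 4 with $\varphi=L(\cdot,\gamma_m)$, $\eta=\eta'=\eta_0$, and $\epsilon=\epsilon_t\to0$ chosen at least $c_t/b_t$. Condition (6) holds because $\gamma$ moves by $\mathcal O(\ell\epsilon)$ in a window.

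Put $X_m=\varphi^{\eta_0}(\theta_m)-\mathcal D(\gamma_m)$. First-order optimality of $z$ and Proposition 2 give $\kappa\varrho^2\le X_m\le C\varrho$. Hence
$$X_{m'}\le X_m-\kappa\ell X_m^2+C\ell\epsilon.$$
Construct windows backwards from $t$ within $[t/2,t]$. Their total length diverges, so $X_t\to0$. Consequently
$$L(\theta_t,\gamma_t)-\mathcal D(\gamma_t)\le X_t+C\sqrt{X_t}\to0.$$

Since $\langle\gamma_n-\gamma^*,g(\theta_n)\rangle=L(\theta_n,\gamma_n)-L(\theta_n,\gamma^*)$, Lemma 2 now gives
$$|\gamma_{n+1}-\gamma^*|^2\le|\gamma_n-\gamma^*|^2-2c_n\big(D^*-\mathcal D(\gamma_n)-o(1)\big).$$
As $\sum c_n=\infty$ and $\gamma^*$ is unique, $\gamma_n\to\gamma^*$. This proves part 1. By (8), $w_n\to0$.

We need the sharper bound
$$|w_n|\le Cb_n\log^2n\quad\text{for all large }n.\tag{10}$$
Use windows of $\lceil\log^2m\rceil$ steps. Lemma 2 gives $\bar H_n\to0$, so $\Sigma=o(\ell)$ by (5) and Lemma 1. Let $d_m=\min_{z\in\Theta_0}d(\theta_m,z)\asymp|w_m|^2$, and apply Lemma 3 to the minimizer. By (8),
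$$L(z,\gamma_n)-L(\theta_n,\gamma_n)\le-\kappa|w_n|+o(r).$$
Hence $d_{m'}\le d_m-\kappa\ell\sqrt{d_m}+C\ell^2$. So $\sqrt{d_m}$ drops by $\kappa\ell$ whenever it exceeds $C\ell$. The window lengths have infinite sum and consecutive ratios tending to one, which proves (10).

Let $\Omega_0$ be the event that the multipliers of all slack constraints are eventually zero. It is the whole space if $N_0=N$. Outside $\Omega_0$, some slack constraint has $\limsup g_k(\theta_n)\ge0$, and so $\limsup|\theta_n-\theta^*|\ge\kappa$. Since $\operatorname{Err}$ is continuous and vanishes only at $\theta^*$, part 2 holds there. From now on we work on $\Omega_0$ at large times.

**Step 3: refined tracking.** Let $x_n$ and $y_n$ be the tight components of $\gamma_n-\gamma^*$ and $U_n-\alpha$. By Proposition 1, their projection is eventually inactive, so $\Delta x_n=c_ny_n$. Put
$$e_n=\mathbf v_n-\mathbf v^*(\theta^*,\gamma^*),\qquad\tau_n=\sqrt{b_nc_n},\qquad p_n=\sqrt{b_n/c_n}\,x_n,$$
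$$R_n=|u_n|+|p_n|,\qquad\zeta_n=\sqrt{a_n}+\sqrt{c_n/b_n}\,R_n.$$
We often omit the index $n$.

Fix $r_1>0$ so that the ball $|u|\le2r_1$ lies inside the open face. In that ball, optimality of the actor step in $u$ gives
$$\Delta u_n=-b_n\mathbf N_n\delta_n\Psi_n^u-T_n\Delta w_n,\qquad\mathbf N_n=((\hat F_n)_{uu})^{-1},\quad T_n=\mathbf N_n(\hat F_n)_{uw}.\tag{11}$$
Both matrices are bounded and change by $\mathcal O(a_n)$ per step. By (5) and Step 1,
$$\overline{\delta_n\Psi_n^u}=\nabla g(u)^\top x+P^u(\theta)\bar H_n+\mathcal O(|w|),\qquad|\bar H_n|\le C(|e|+|x|+|w|).\tag{12}$$

We claim that whenever $|u_n|\le r_1$,
$$|x|+|e|\lesssim\zeta,\qquad\operatorname{osc}_{[n-2K_n,n]}\theta\lesssim\tfrac ba\zeta,\qquad|y-g(u)|+|\hat F_n-F(\theta)|\lesssim\sqrt a+\tfrac ba\zeta.\tag{13}$$
For fixed $j\ge1$, let $o_j$ be the oscillation of $\theta$ on $[n-2jK_n,n]$. Trivially $o_j\lesssim b/a$, so (11) holds on this interval. There, Lemma 2, (10) and $c/a\le\sqrt{c/b}$ give in turn
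$$\max|y|\lesssim\sqrt a+|u_n|+o_{j+1},\qquad\max|x|\lesssim\zeta_n+o_{j+1},\qquad\max|e|\lesssim\zeta_n+o_{j+2}.$$
The last bound uses the constancy of $\mathbf v^*(\cdot,\gamma^*)$ on $\Theta_0$.

Sum (11) over any subinterval. By (12), the stationary means contribute $\tilde{\mathcal O}((b/a)(\zeta_n+o_{j+2}))$. By Lemma 1, the noise contributes $\tilde{\mathcal O}(b/\sqrt a)$. By (10) and summation by parts, the last term contributes $\tilde{\mathcal O}(b)$. Hence
$$o_j\lesssim(b/a)(\zeta_n+o_{j+2}).$$
Since $b/a$ is a negative power of $n$, finitely many iterations give $o_j\lesssim(b/a)\zeta_n$. With Lemma 2 this proves (13).

**Step 4: reduction to an oscillator.** Put $\chi_n=\tau_n^2/a_n$, $\lambda_n=1/n+\chi_n$ and $\vartheta=(\beta-\sigma)/2>0$. Call a term *negligible* if it is at most a non-random $o(1)$ times
$$\lambda R(1+R)+b\sqrt\lambda.$$
We construct adapted variables $\tilde u,\tilde p$ such that, whenever $|u_n|\le r_1$,
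$$|\tilde u-u|+|\tilde p-p|\lesssim b/\sqrt a+(\tau/a)R,\tag{14}$$
$$\begin{aligned}
\Delta\tilde u&=-\tau Q(\tilde u)\tilde p+\chi Q(\tilde u)g(\tilde u)-b\,\xi_{n+1}+\text{negligible},\\
\Delta\tilde p&=\tau g(\tilde u)+(\vartheta/n)\tilde p+\tau\xi'_{n+1}+\text{negligible}.
\end{aligned}\tag{15}$$
Here $\xi,\xi'$ are bounded martingale differences.

*The multiplier.* On the tight components, $\Delta x+(c/a)\Delta y=c(h_n-\alpha)$. Let $\xi',\psi'$ come from (3) applied to these components of $h_n$. Set
$$\tilde p=p+(\tau/a)y+\tau\psi'.$$
The factor $\sqrt{b_n/c_n}$ grows by $1+\vartheta/n+\mathcal O(n^{-2})$ per step, and $|y|\lesssim R+\sqrt a$. So
$$\Delta\tilde p=\tau g(u)+\frac\vartheta n\tilde p+\tau\xi'_{n+1}+\tilde{\mathcal O}\Big(\tau b+\frac{\tau(R+\sqrt a)}{an}+\frac{|\tilde p|}{n^2}\Big).$$
The remainder is negligible because $\sigma>1/2$, $\omega<1$, and $\tau/a$ is a negative power of $n$. By (13),
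$$p=\tilde p-(\tau/a)g(u)+\tilde{\mathcal O}\big(\tau/\sqrt a+(\tau/a)^2R\big).\tag{16}$$
Multiplied by $\tau$, the remainder in (16) is $\tilde{\mathcal O}(\tau\sqrt\chi+(\tau/a)\chi R)$. It is negligible because $\beta>\sigma$.

*The actor in case (b).* With one state, stationary means are conditional means. Also $P=0$, $\mathbf N=I$ and $T=0$. Thus
$$\Delta u=-\tau Q(u)p-b\xi_{n+1}+\tilde{\mathcal O}(b^2).$$
Take $\tilde u=u$ and substitute (16). This gives (14) and (15).

*The actor in case (a).* Let $\Xi(\theta)=F_{uu}(\theta)^{-1}P^u(\theta)$, and smooth it by $\Xi_{n+1}=\Xi_n+a_n(\Xi(\theta_n)-\Xi_n)$. This filter gives weight $\mathcal O(e^{-\kappa\log^2n})$ to times before $n-K_n$. Hence (13) gives
$$|\Xi_n-\Xi(\theta_n)|\lesssim(b/a)\zeta,\qquad|\Delta\Xi_n|\lesssim b\zeta.$$
Put $X_n=\mathbf N_n\delta_n\Psi_n^u-\Xi_nH_n$. By (12) and (13),
$$\bar X_n=Q(u)x+\tilde{\mathcal O}\big((\sqrt a+(b/a)\zeta)\zeta\big).$$
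Let $\xi,\psi$ come from (3) applied to $X_n$, whose remainder is $\mathcal O(a)$. Equation (11) reads $\Delta u=-bX_n-(b/a)\Xi_n\Delta e-T_n\Delta w$. Accordingly set
$$\tilde u=u+(b/a)\Xi_ne+T_nw-b\psi.$$
This satisfies (14). The differences of $e$, $w$ and $\psi$ cancel, leaving only the changes in their coefficients:
$$\Delta\tilde u=-\tau Q(u)p-b\xi_{n+1}+\tilde{\mathcal O}\Big(ab+\tau\sqrt a\,R+\chi R^2+\frac{b/\sqrt a+(\tau/a)R}{n}\Big).$$
Under (a), both $a\sqrt n$ and $n\chi$ are negative powers of $n$. Since $\tau\sqrt a=a\sqrt\chi$, this remainder is negligible. Substitute (16). Replacing $u$ by $\tilde u$ in both drifts costs $\tilde{\mathcal O}((1+R)(b\sqrt\chi+\chi R))$, which is negligible too. This proves (15).

**Step 5: the energy escapes and stays away from zero.** Put $\tilde R=|\tilde u|+|\tilde p|$ and $k_n=\kappa_2(1/n-\chi_n)/\tau_n$, with $\kappa_2>0$ small. Then $k_n\to0$ and $\Delta k_n=o(\lambda_n)$. Define
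$$E_n=W(\tilde u_n)+\tfrac12|\tilde p_n|^2+k_n\langle g(\tilde u_n),\tilde p_n\rangle.$$
Choose $r_2\le r_1$ small. For large $n$, this function of $(\tilde u,\tilde p)$ is uniformly strongly convex and comparable to $\tilde R^2$ on $\tilde R\le2r_2$.

Let $\mathcal A_n$ be the event that all of the following hold:

- $R_n\le r_2$;
- the slack multipliers vanish at times $n$ and $n+1$;
- the bounds of Lemma 2 (including the one on $|v_n|$), (10), (13) and the bound on $\Xi_n$ hold at time $n$.

This event lies in $\mathcal F_n$. For $n$ beyond a non-random time, (15) holds surely on it, because the one-step calculations used nothing else. Almost surely on $\Omega_0$, for all large $n$, the event $\mathcal A_n$ occurs exactly when $R_n\le r_2$.

Expand $E$ on $\mathcal A_n$. By (9), the terms $\pm\tau\langle g,\tilde p\rangle$ cancel. Up to $o(\lambda\tilde R^2)$, the drifts in (15) contribute
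$$\chi|g|^2+\frac\vartheta n|\tilde p|^2+\kappa_2\Big(\frac1n-\chi\Big)\big(|g|^2-\tilde p^\top\mathbf K\tilde p\big)\ \ge\ \kappa\lambda\tilde R^2.$$
By (14), the negligible terms are $o(\lambda\tilde R+b\sqrt\lambda)$, so they contribute $o(\lambda\tilde R^2+b^2)$. So does the change in $k_n$. Strong convexity adds at least
$$\kappa|\Delta\tilde u|^2\ge\tfrac\kappa2b^2|\xi_{n+1}|^2-o(\lambda\tilde R^2+b^2),$$
where we used $\tau^2=o(\lambda)$. The linear noise terms are martingale differences of size $\mathcal O(b\tilde R)$.

Let $(s^\circ,A^\circ)$ be a free coordinate. The variable $\xi_{n+1}$ is affine in $q_n$, with slope $\mathbf N_n\Psi_n^u$ minus a vector that does not depend on $A_n$. In state $s^\circ$, the values of $\Psi_n^u$ at $A^\circ$ and $A^0$ differ by a unit vector. So one of the two slopes has norm at least $\kappa$. The variance assumption gives
$$\mathbb E_n|\xi_{n+1}|^2\ge\kappa\mathbf 1\{s_n=s^\circ\}.$$
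By (3), there is a bounded adapted $\psi_n^\circ\ge0$ with
$$\mathbf 1\{s_n=s^\circ\}+\mathbb E_n\psi_{n+1}^\circ-\psi_n^\circ=\mu_{\theta_n}(s^\circ)+o(1).$$
Hence, for a suitable $\kappa_3>0$, the process $Z_n=E_n+\kappa_3b_n^2\psi_n^\circ$ satisfies (7) on $\mathcal A_n$. We set $Z_n=1$ when $\tilde R_n>2r_2$.

For each large $n_0$, apply Lemma 5 with $T$ the first $n\ge n_0$ at which $\mathcal A_n$ fails. It follows that $R_n>r_2$ infinitely often, almost surely on $\Omega_0$.

The series $\sum\mathcal M_{n+1}\mathbf 1_{\mathcal A_n}$ converges because $\sum b_n^2<\infty$. Each late visit to $\{R\le r_2\}$ begins with $R\ge r_2-o(1)$. During the visit, (7) shows that $Z$ falls by at most $o(1)$. Thus, for a non-random $r_3>0$,
$$R_n\ge r_3\quad\text{for all large }n.\tag{17}$$

**Step 6: the policy passes quickly through the solution.** Partition time into consecutive blocks with $\sum\tau_n\in[1,2]$. Since $n\tau_n\to\infty$, a block near $n$ has $o(n)$ steps. We show that for a small non-random $r>0$, every late block satisfies
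$$\sum\tau_n|u_n|\ge r/2.\tag{18}$$
Constants in this step may depend on $r_1$ and $r_3$, but not on $r$.

Suppose (18) fails. Then the times with $|u_n|\le r$ have total $\tau$-weight above $1/2$. Let $\bar p$ be the value of $p$ at one such time. By (17), $|\bar p|\ge r_3/2$. We have
$$\Delta p_n=\tau_n(g(u_n)+o(1))+\mathcal O(|p_n|/n),$$
so $|p_n-\bar p|\le Cr|\bar p|$ throughout the block.

Start a *passage* at a time $i$ with $|u_i|\le r$. End it when $|u|>r_1$ or the block ends, and start the next passage at the next time with $|u|\le r$. Since $R=\mathcal O(\sqrt{b/c})$ and $\beta\le1$, we have $\lambda(1+R)=\mathcal O(\tau)$ and $b\sqrt\lambda=o(\tau)$. Negligible terms are therefore $o(\tau|\bar p|)$. Taylor's formula, (14) and (15) give, during a passage,
$$g(u_j)-g(u_i)=-\sum_{n=i}^{j-1}\tau_n\big(\mathbf K(\tilde u_n)\bar p+\mathcal O(r|\bar p|)\big)+o(1).$$
The final $o(1)$ is uniform. It consists of the corrections $\tilde u-u=\tilde{\mathcal O}(b/a)$, a tail of a convergent martingale, and second-order terms bounded by a tail of $C\sum b_n^2$.

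Take the inner product with $\bar p/|\bar p|$. Since $\mathbf K\succeq\kappa I$, the times with $|u|\le r$ have $\tau$-weight at most $Cr/|\bar p|$ in each passage. Taking norms instead shows that a passage reaching $|u|>r_1$ has weight at least $\kappa/|\bar p|$. So there are at most $1+C|\bar p|$ passages. The total weight of the times with $|u|\le r$ is therefore at most $Cr$. For small $r$ this is a contradiction, and (18) follows.

The weights $\tau_n$ are asymptotically constant on each block, so
$$\liminf_t\frac1t\sum_{n<t}|u_n|\ge r/4.$$
This completes part 2.

Finally let $N_0=N$. The series $\sum c_ny_n$ converges because $x_n$ does. Kronecker's lemma and $tc_t\ge\kappa$ give $\frac1t\sum_{n<t}y_n\to0$. By Lemma 2, $\frac1t\sum_{n<t}g(\theta_n)\to0$. With (8), this gives $\frac1t\sum_{n<t}J(\theta_n)\to J^*$. Part 3 now follows from
$$2\sum_kg_k^+=\sum_k|g_k|+\sum_kg_k,\qquad|g(\theta_n)|\ge\kappa|u_n|-o(1).\qquad∎$$

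### B.2 Proof of Theorem 2

Take $\epsilon=t^{-\nu}(\log t)^C$ with $C$ large. On $[t/2,t]$ we then have $b_n/c_n\le\epsilon^2$, $c_n\le\epsilon$ and $|U_n-G(\theta_n)|\le\epsilon$. Bounded values of $t$ are absorbed in the constants.

We first verify (6) for $\varphi=\Phi$ and any window with $\ell\ge\epsilon$. Split the window into $\mathcal O(\ell/\epsilon)$ pieces of length at most $2\epsilon$. On a piece, let $\gamma^\circ$ maximize $L(\theta,\cdot)$ over $\Lambda$ at its first iterate. Nonexpansiveness of $\Pi_\Lambda$ gives
$$\begin{aligned}
\Phi(\theta_n)-L(\theta_n,\gamma_n)&\le\langle\gamma^\circ-\gamma_n,U_n-\alpha\rangle+C\epsilon\\
&\le\frac{|\gamma_n-\gamma^\circ|^2-|\gamma_{n+1}-\gamma^\circ|^2}{2c_n}+C\epsilon.
\end{aligned}$$
Multiply by $b_n$ and sum. Because $b_n/c_n$ is decreasing, each piece contributes at most $C\epsilon^2$. Together with $L(z',\gamma_n)\le\Phi(z')$, this proves (6).

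Let $z$ be the envelope minimizer. The directional derivative of $\Phi$ at $z$ is the maximum of those of $L(\cdot,\gamma)$ over the maximizing $\gamma$. First-order optimality and the minimax theorem therefore give one $\gamma\in\Lambda$ with
$$L(z,\gamma)=\Phi(z),\qquad\max_{z'\in\Theta}\langle\nabla L(z,\gamma),z-z'\rangle\le C\varrho.$$
Assumption 4 and $\varrho\le C$ imply
$$\Phi^\eta(\theta_m)-D^*-\epsilon_{\rm bias}\le C\varrho.\tag{19}$$

Construct windows backwards from $t$ within $[t/2,t]$. The last has $\eta'=\epsilon$. Each has $\sqrt{\eta'\epsilon}\le\ell\le2\sqrt{\eta'\epsilon}$ and $\eta=\min(\eta_0,\eta'+\kappa_1\ell)$, and this $\eta$ is the $\eta'$ of the preceding window.

The windows with $\eta'=\eta_0$ have total length at least $\kappa t^{1-\sigma}$. On them, by Lemma 4 and (19), the quantity $X_m=\Phi^{\eta_0}(\theta_m)-D^*-\epsilon_{\rm bias}$ obeys
$$X_{m'}\le X_m-\kappa\ell(X_m^+)^2+C\ell(\epsilon+\epsilon_{\rm app}^2).$$
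While $X$ exceeds $C(\sqrt\epsilon+\epsilon_{\rm app})$, its reciprocal grows by $\kappa\ell$ per window. Once below that level, it stays below a constant multiple of it. At the end of these windows,
$$X\le C(t^{\sigma-1}+\sqrt\epsilon+\epsilon_{\rm app}).$$

The remaining windows have total length $\mathcal O(1)$ and $\sum\ell/\eta=\mathcal O(\log(1/\epsilon))$. They raise the envelope by at most $C(\epsilon\log(1/\epsilon)+\epsilon_{\rm app}^2)$. Finally, $\Phi(\theta_t)\le\Phi^\epsilon(\theta_t)+C\epsilon$. Proposition 1 completes the proof. ∎

### B.3 Proof of Theorem 3

Use the same $\epsilon$, with $\eta=\eta'=C_1\epsilon$ on every window. There are two cases.

If the envelope minimizer $z$ does not minimize $\Phi$, move along the curve of Proposition 2. Then $\Phi$ decreases at rate $\kappa$, while $d(\theta_m,\cdot)/\eta$ increases at rate at most $C\varrho$. Minimality of $z$ forces $\varrho\ge\kappa$. For $C_1$ large, Lemma 4 shows that $\Phi^\eta$ drops by $\kappa\ell$ over the window.

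If $z$ minimizes $\Phi$, then $\Phi^\eta(\theta_m)-J^*\le C\eta$. Lemma 4 gives $\Phi^\eta(\theta_{m'})-J^*\le C\epsilon$.

The total length of the windows diverges, so for large $t$ the second case occurs. After its last occurrence the envelope only decreases. Therefore
$$\operatorname{Err}(\theta_t)\le\Phi(\theta_t)-J^*\le C\epsilon.\qquad∎$$

### B.4 Proof of Corollary 1

If $\beta<\sigma$, apply Theorem 3 and the Borel–Cantelli lemma.

If $\beta>\sigma$, take one state and actions $\{0,1\}$. Let $h_n=A_n$, $\alpha=1/2$ and $q_n=1-A_n+\varepsilon_n$, where the $\varepsilon_n$ are independent fair bits. For every $B>0$ this instance is nondegenerate, with $N_0=N=1$, $\theta^*=0$ and $\gamma^*=1$. Theorem 1(b) applies.

Suppose the unprojected algorithm converged to $\theta^*$ on this instance with positive probability. Then, for some integer $B$, with positive probability it would converge without ever leaving $[-B,B]$. On that event it coincides with the projected algorithm, contradicting Theorem 1. ∎
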